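# Good (K-means) clusterings are nearly unique: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Meilă's spectral bound on the distance to the optimal clustering is false as printed.
- Under the same hypotheses, the bound $\epsilon p_{\max}$ becomes true when divided by $1-\epsilon$.
- The corrected bound is attained for $K=2$, and its leading constant is optimal for every $K$.
- The proof consists of two short lemmas and covers K-means, Normalized Cut and other quadratic costs.

**Abstract**

How far can a clustering of low cost be from the optimal one? The main theorem of Meilă (J. Multivariate Anal. 173, 2019) bounds the misclassification error between the two by $\epsilon p_{\max}$. Here $\epsilon$ is computed from the cost and an eigengap, and $p_{\max}$ is the relative size of the largest cluster. That statement cannot be proved, because four points on a line violate it. This paper proves the bound $\epsilon p_{\max}/(1-\epsilon)$ under the original hypotheses, and shows that no smaller function of $\epsilon$ can replace $\epsilon/(1-\epsilon)$ at any rational $\epsilon\in(0,1/2)$. The hypothesis on the smallest cluster can also be replaced by $\epsilon<1/2$. The proof needs only Ky Fan's maximum principle, the Cauchy–Schwarz inequality and a pigeonhole argument.

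*Keywords:* K-means clustering, Spectral clustering, Cluster validation, Misclassification error

## 1. Motivation

A user who has run a clustering algorithm would like to know whether the optimal clustering could look very different from the output. Meilă [7,10] proposed a certificate for this purpose that needs no model of the data. It compares the cost of the clustering with a spectral lower bound and converts a small difference into a bound on the fraction of misassigned points. The published argument combines an eigengap estimate, a block matrix expansion, and a comparison between two distances imported from a separate paper [8].

The aim here is a short argument that is complete in itself. It does not yield the printed inequality, Theorem 3 of [10], because that inequality is false for every number of clusters. We keep its hypotheses and weaken its conclusion by a factor $1/(1-\epsilon)$. This factor tends to 1 as the cost approaches the lower bound, and examples show that all of it is needed.

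Section 2 fixes the notation and states the printed claim next to the corrected one. Section 3 derives the corrected bound from two lemmas, and Section 4 applies it to other costs. Section 5 reviews earlier work, Section 6 contains the counterexamples, and Section 7 locates the error in [10]. The lemmas and propositions are proved in full in the Appendix.

## 2. Definitions and representations

We mostly keep the notation of [10]. Fix $2\le K\le n$ and put $r=K-1$. A clustering is a partition of $\{1,\dots,n\}$ into $K$ nonempty clusters $C_1,\dots,C_K$. The points carry weights $w_i>0$ with total $W$. In ordinary K-means all the weights are 1. Let $W_k$ be the weight of $C_k$, let $p_k=W_k/W$, and let $p_{\min},p_{\max}$ be the smallest and largest $p_k$.

We identify a clustering with the $n\times K$ matrix $X$ whose entry $X_{ik}$ is $\sqrt{w_i/W_k}$ for $i\in C_k$ and 0 otherwise. Its columns are orthonormal, and their span contains the unit vector $u=(\sqrt{w_i/W})_{i=1}^n$. Completing $u$ to an orthonormal basis of this span gives an $n\times r$ matrix $Y$ with

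$$Y^\top Y=I,\qquad Y^\top u=0,\qquad XX^\top=YY^\top+uu^\top. \tag{1}$$

Primed symbols refer to a second clustering $X'$. The numbers $p_{\min},p_{\max}$ always refer to $X$.

### 2.1. Two ways of comparing clusterings

Let $m_{k\ell}$ be the weight of $C_k\cap C'_\ell$ divided by $W$. The misclassification error distance is

$$d(X,X')=1-\max_\pi\sum_k m_{k,\pi(k)},$$

where $\pi$ runs over the permutations of the labels. We also use the similarity $\phi(X,X')=\|X^\top X'\|_F^2$. Computing it entrywise, and then by (1), gives

$$\phi(X,X')=\sum_{k,\ell}\frac{m_{k\ell}^2}{p_kp'_\ell}=1+\|Y^\top Y'\|_F^2. \tag{2}$$

### 2.2. The K-means cost and its spectral lower bound

Let $z_1,\dots,z_n$ be unweighted points in Euclidean space with $\sum_i z_i=0$, and let $A=(z_i^\top z_j)$. The K-means cost $\mathcal D(X)$ is the sum of squared distances from the points to the means of their clusters. Expanding the squares gives $\mathcal D(X)=\operatorname{tr}A-\operatorname{tr}X^\top AX$; see [2]. Since $Au=0$, this reads

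$$\mathcal D(X)=C-\operatorname{tr}Y^\top AY \tag{3}$$

with $C=\operatorname{tr}A$. Our proof applies to any weights and to any cost of the form (3) with $C$ constant and $A$ symmetric.

We use one classical result.

> **Ky Fan's maximum principle** [3]. *If $M$ is a real symmetric matrix and $v_1,\dots,v_r$ are orthonormal vectors, then $\sum_{i\le r}v_i^\top Mv_i$ is at most the sum of the $r$ largest eigenvalues of $M$.*

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$. By this principle, $\mathcal D^*=C-\sum_{i\le r}\sigma_i$ is a lower bound on the cost. We assume $\sigma_r>\sigma_{r+1}$ throughout and define

$$\delta(X)=\frac{\mathcal D(X)-\mathcal D^*}{\sigma_r-\sigma_{r+1}},\qquad \epsilon(\delta)=2\delta\Big(1-\frac{\delta}{r}\Big). \tag{4}$$

The second quantity is written $\epsilon(\delta,\delta)$ in [10]. Any clustering of minimum cost is denoted by $X^{\rm opt}$.

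### 2.3. Summary of results

Write $\delta=\delta(X)$ and $\epsilon=\epsilon(\delta)$.

> **Printed claim** ([10], Theorem 3). *For the K-means cost, $\delta\le(K-1)/2$ and $\epsilon\le p_{\min}$ imply $d(X,X^{\rm opt})\le\epsilon p_{\max}$.*

> **Corrected version** (contained in Theorem 1). *The same hypotheses imply $d(X,X^{\rm opt})\le\epsilon p_{\max}/(1-\epsilon)$.*

Proposition 1 refutes the printed claim for every $K$, with $\delta$ arbitrarily small. Proposition 2 gives equality in the corrected version.

## 3. Two clusterings of low cost are close to each other

We bound $K-\phi(X,X')$ from above in terms of the costs, and from below in terms of $d(X,X')$.

The upper bound treats the two clusterings together. Their total cost depends only on the matrix $YY^\top+Y'Y'^\top$, whose eigenvalues are given explicitly by the singular values of $Y^\top Y'$.

**Lemma 1.** *If $\delta(X)+\delta(X')\le2\delta\le K-1$, then $K-\phi(X,X')\le2\epsilon(\delta)$.*

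The lower bound concerns only the table $(m_{k\ell})$. When $\phi>K-1$, a pigeonhole argument matches the clusters. Each unmatched entry is then bounded by the unmatched total of its row or column.

**Lemma 2.** *If $\phi(X,X')>K-1$ and $d=d(X,X')$, then*

$$K-\phi(X,X')\ge\frac{2d}{p_{\max}+d}.$$

The main result follows by combining the two.

**Theorem 1.** *Let $\mathcal D$ be the K-means cost, or any cost of the form (3). Let $X$ be a clustering with $\delta=\delta(X)\le(K-1)/2$, and put $\epsilon=\epsilon(\delta)$. Suppose that $\epsilon\le p_{\min}$ or that $\epsilon<1/2$. Then every clustering $X'$ with $\mathcal D(X')\le\mathcal D(X)$, and in particular $X^{\rm opt}$, satisfies*

$$d(X,X')\le\frac{\epsilon}{1-\epsilon}\,p_{\max}. \tag{5}$$

**Proof.** Suppose $\epsilon<1/2$. Since $\delta(X')\le\delta$, Lemma 1 gives $K-\phi\le2\epsilon<1$. Lemma 2 then gives $d\le\epsilon(p_{\max}+d)$, which is (5).

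Otherwise $1/2\le\epsilon\le p_{\min}\le1/K$, so $K=2$ and $\epsilon=p_{\max}=1/2$. Now (5) says $d\le1/2$. This holds because $(m_{11}+m_{22})+(m_{12}+m_{21})=1$. □

Under the original hypothesis $\epsilon\le p_{\min}$, the correction factor $1/(1-\epsilon)$ is at most $K/(K-1)$. Moreover $p_{\max}\le1-p_{\min}\le1-\epsilon$, so (5) gives $d(X,X^{\rm opt})\le\epsilon\le p_{\min}$. Thus the consequence $d\le p_{\min}$ drawn in [10] remains valid. The alternative hypothesis $\epsilon<1/2$ makes the certificate available however small the smallest cluster is.

## 4. Extension to general quadratic costs and the Normalized Cut

Consider a cost $C_0-\operatorname{tr}X^\top A_0X$ with $A_0$ symmetric, such as weighted or kernel K-means. By (1), it has the form (3) with

$$A=(I-uu^\top)A_0(I-uu^\top),\qquad C=C_0-u^\top A_0u.$$

Theorem 1 therefore applies as it stands. This corrects Theorem 5(iii) of [10].

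For graph partitioning, let $S$ be a symmetric nonnegative matrix with row sums $w_i>0$. The matrix $L=\operatorname{diag}(w)^{-1/2}S\operatorname{diag}(w)^{-1/2}$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and $Lu=u$. The Normalized Cut is

$$\operatorname{NCut}(X)=\sum_k\frac1{W_k}\sum_{i\in C_k,\ j\notin C_k}S_{ij}=K-\operatorname{tr}X^\top LX.$$

**Corollary 1.** *If $K<n$ and $\lambda_K>\lambda_{K+1}$, then Theorem 1 holds for the Normalized Cut with*

$$\delta=\frac{\operatorname{NCut}(X)-K+\lambda_1+\dots+\lambda_K}{\lambda_K-\lambda_{K+1}}.$$

**Proof.** In (3), take $C=K-1$ and $A=L-(1-\lambda_n)uu^\top$. The eigenvalues of $A$ are $\lambda_2,\dots,\lambda_n,\lambda_n$. □

This corrects Corollary 1 of [10], and does not need its assumption $\lambda_{K+1}\ge0$.

## 5. Existing work

The form of the certificate, the quantities in (4), and the plan of passing from the cost to $d$ through $\phi$ are due to Meilă [7,10]. The eigengap estimate (A.1) below is her Theorem 1 in [10], reproved for a sum of two projections. The description of such a sum by the angles between the two subspaces is classical; see [4]. The spectral lower bound appears in [2], and $\phi$ was used to compare partitions in [1,5].

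The closest predecessor of Lemma 2 is the comparison theorem of [8], whose proof is geometric and uses concavity. In the form quoted in [10], it gives $d\le\Delta p_{\max}$ when $\Delta=K-\phi\le p_{\min}$. Lemma 2 gives the stronger bound $d\le\Delta p_{\max}/(2-\Delta)$ for all $\Delta<1$. Lajugie, Arlot and Bach [6, Appendix A] study the same distance asymptotically in terms of the flows between clusters, which are also the variables in our proof of Lemma 2. Sinop [12, Theorem 2.8] relates matchings of clusters to the spectral norm distance between their subspaces, with no restriction on cluster sizes.

The later certificates of [9,11] come from convex relaxations. In [11], a semidefinite program bounds $\phi$ from below, and the theorem of [8] converts this into a bound on $d$. Lemma 2 can be substituted there whenever the lower bound exceeds $K-1$. We know of no earlier correction of the printed claim.

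## 6. Examples

### 6.1. Counterexamples to the printed claim

Take $K=2$ and the centered points $-1,-1,0,2$ on the real line. Then $\sigma_1=\operatorname{tr}A=6$, $\sigma_2=0$ and $\mathcal D^*=0$. The clustering $X$ with clusters $\{-1,-1\}$ and $\{0,2\}$ has cost 2. Hence

$$\delta=\tfrac13\le\tfrac12,\qquad \epsilon=\tfrac49\le\tfrac12=p_{\min},\qquad \epsilon p_{\max}=\tfrac29 .$$

The clustering $X'$ with clusters $\{-1,-1,0\}$ and $\{2\}$ has cost $2/3$, so $X$ is not optimal. Distinct clusterings of four points are at distance at least $1/4$. Therefore $d(X,X^{\rm opt})\ge1/4>2/9$, and the printed claim fails.

A stricter threshold on $\delta$ would not rescue it.

**Proposition 1.** *For all integers $m\ge K\ge2$ there are $n=Km$ centered points and a clustering $X$ into clusters of size $m$ such that $\delta(X)<1/(2m)$ and $X$ does not minimize the K-means cost.*

In these examples $\epsilon\le2\delta<1/m\le p_{\min}$, so the hypotheses of the printed claim hold. Yet $\epsilon p_{\max}<1/n\le d(X,X^{\rm opt})$. It also follows that, for each $K$, (5) becomes false if its right-hand side is multiplied by a constant less than 1.

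The examples carry over to graphs. Let $A$ be one of these Gram matrices and put $S=\mathbf 1\mathbf 1^\top/n+\gamma A$ with $\gamma>0$ small. Then $S$ is nonnegative, its row sums are 1, and $\lambda_{k+1}=\gamma\sigma_k\ge0$ for $k<n$. Also $\operatorname{NCut}(X)=K-1-\gamma\operatorname{tr}Y^\top AY$. Both $\delta$ and the optimal clusterings are unchanged, so Corollary 1 of [10] fails as well.

### 6.2. Equality in the corrected bound

**Proposition 2.** *For every rational $\epsilon\in(0,1/2)$ there are unweighted points on the line and a clustering $X$ into two clusters of equal size such that, for the K-means cost, $\delta(X)<1/2$, $\epsilon(\delta(X))=\epsilon$, and an optimal clustering attains equality in (5).*

The proof also shows that equality is approached by data sets whose optimum is unique.

## 7. Discussion

The error in [10] is in its Lemma 1. For $\delta=\delta(X)$ and $\delta'=\delta(X')$ at most $r/2$, that lemma asserts $K-\phi\le\sqrt{\epsilon(\delta)\epsilon(\delta')}$. In the four-point example $\delta'=1/9$, the left side is $2/3$, and the right side is $8/27$. In the notation of [10], its expansion (A.2) has $K-1$ where $\|R^\top R'\|_F^2$ should stand. The blocks $R,R'$ need not be orthogonal matrices, so this term can be smaller than $K-1$.

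Our Lemma 1 gives the valid estimate $2\epsilon$ in place of $\epsilon$. Combined with the comparison theorem quoted in [10], it would give only $d\le2\epsilon p_{\max}$, and only when $2\epsilon\le p_{\min}$. Lemma 2 restores both the original hypotheses and the original leading constant. For a fixed $K\ge3$, we have not determined the best term of order $\epsilon^2$.

## Appendix

**Proof of Lemma 1.** Let $T=YY^\top+Y'Y'^\top$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for $\sigma_1,\dots,\sigma_n$, and put $t_i=v_i^\top Tv_i$. Since $T$ is a sum of two orthogonal projections of rank $r$, we have $0\le t_i\le2$ and $\sum_it_i=2r$. Hence $\sum_{i>r}t_i=\sum_{i\le r}(2-t_i)$, and

$$\mathcal D(X)+\mathcal D(X')-2\mathcal D^*=\sum_{i\le r}\sigma_i(2-t_i)-\sum_{i>r}\sigma_it_i\ \ge\ (\sigma_r-\sigma_{r+1})\sum_{i\le r}(2-t_i). \tag{A.1}$$

Thus $\sum_{i\le r}t_i\ge2r-2\delta$.

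Let $c_1,\dots,c_r$ be the singular values of $G=Y^\top Y'$, so that $\sum_kc_k^2=\phi-1$ by (2). The matrix $T=[Y\ Y'][Y\ Y']^\top$ has the same nonzero eigenvalues as

$$[Y\ Y']^\top[Y\ Y']=\begin{bmatrix}I&G\\G^\top&I\end{bmatrix},$$

whose eigenvalues are $1\pm c_k$. Ky Fan's principle and the Cauchy–Schwarz inequality now give

$$2r-2\delta\le\sum_{i\le r}t_i\le\sum_{k\le r}(1+c_k)\le r+\sqrt{r(\phi-1)}.$$

As $r-2\delta\ge0$, it follows that $\phi-1\ge(r-2\delta)^2/r=r-2\epsilon(\delta)$. □

**Proof of Lemma 2.** Put $a_{k\ell}=m_{k\ell}/p_k$ and $b_{k\ell}=m_{k\ell}/p'_\ell$. Each row of $a$ and each column of $b$ sums to 1. By (2),

$$K-1<\phi=\sum_{k,\ell}a_{k\ell}b_{k\ell}\le\sum_\ell\max_ka_{k\ell}. \tag{A.2}$$

Mark one largest entry in each column of $a$. Any $K-1$ rows of $a$ have total $K-1$, so by (A.2) the $K$ marks lie in different rows. Relabel the clusters of $X'$ so that the marks are on the diagonal.

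Let $\alpha_k=1-a_{kk}$ and $\beta_k=1-b_{kk}$, with sums $\alpha$ and $\beta$. Then $\alpha<1$ by (A.2). For $k\ne\ell$ we have $a_{k\ell}\le\alpha_k$ and $b_{k\ell}\le\beta_\ell$, so

$$\phi\le\sum_k(1-\alpha_k)(1-\beta_k)+\sum_{k\ne\ell}\alpha_k\beta_\ell=K-1+(1-\alpha)(1-\beta). \tag{A.3}$$

Let $e=1-\sum_km_{kk}$ be the off-diagonal mass, so that $e\ge d$. Since $p'_k\le m_{kk}+e\le p_{\max}+e$,

$$\alpha=\sum_k\frac{p_k-m_{kk}}{p_k}\ge\frac e{p_{\max}},\qquad \beta=\sum_k\frac{p'_k-m_{kk}}{p'_k}\ge\frac e{p_{\max}+e}.$$

Using $1-\alpha>0$, we get

$$(1-\alpha)(1-\beta)\le(1-\alpha)\frac{p_{\max}}{p_{\max}+e}\le\frac{p_{\max}-e}{p_{\max}+e}.$$

By (A.3), $K-\phi\ge2e/(p_{\max}+e)\ge2d/(p_{\max}+d)$. □

This completes the proof of Theorem 1. The remaining proofs concern only the examples.

**Proof of Proposition 1.** Let $X$ have $K$ clusters of size $m$, and obtain $X'$ by moving one point from $C_2$ to $C_1$. By (2), $\phi=K-2/(m+1)$. The column spans of $X$ and $X'$ share the $r$-dimensional space of vectors constant on each of $C_1\cup C_2,C_3,\dots,C_K$, and this space contains $u$. Hence $r-1$ singular values of $Y^\top Y'$ equal 1. By (2), the last one is

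$$c=\sqrt{\frac{m-1}{m+1}}>1-\frac1m.$$

For $\tau\ge0$, let $A=YY^\top+(1+\tau)Y'Y'^\top$. This matrix is positive semidefinite and $Au=0$, so it is the Gram matrix of $n$ centered points.

At $\tau=0$ it is the matrix $T$ from the proof of Lemma 1. Its nonzero eigenvalues are 2 (repeated $r-1$ times), $1+c$ and $1-c$. Also $\operatorname{tr}Y^\top AY=2r-1+c^2$. Therefore

$$\delta(X)=\frac{c-c^2}{2c}=\frac{1-c}2<\frac1{2m}.$$

By continuity, $\delta(X)<1/(2m)$ for small $\tau>0$ as well. For such $\tau$ we have $\mathcal D(X)-\mathcal D(X')=\tau(K-\phi)>0$, so $X$ is not optimal. □

**Proof of Proposition 2.** Write $t=\epsilon/(1-\epsilon)=j/m$ with integers $0<j<m$, and put $s=\sqrt{1-t^2}$. Place $m$ points at $-s$, $j$ points at 0, and $m-j$ points at 1. Centering these points changes no cost. Let $X$ separate the points at $-s$ from the rest, and let $X'$ separate the points at 1 from the rest. Then

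$$\mathcal D(X)=mt(1-t),\qquad \mathcal D(X')=\frac{mts^2}{1+t}=\mathcal D(X),\qquad d(X,X')=\frac t2 .$$

The centered Gram matrix has rank one, so $\sigma_2=\mathcal D^*=0$. Splitting the total sum of squares within and between the clusters of $X$ gives

$$\sigma_1=\mathcal D(X)+\frac m2(s+1-t)^2=m(1-t)(1+t+s).$$

Thus $\delta(X)=t/(1+t+s)<1/2$. Since $(1+t+s)^2=2(1+t)(1+s)$, we get $\epsilon(\delta(X))=t/(1+t)=\epsilon$. As $p_{\max}=1/2$, the clustering $X'$ attains equality in (5).

It remains to check that $X'$ is optimal. An optimal clustering has distinct means, since otherwise its cost would be $\sigma_1>\mathcal D(X)$. Each point is strictly closer to its own mean than to the other one. Indeed, a point violating this differs from its own mean, so it is not alone in its cluster, and moving it and recomputing the means would lower the cost. An optimal clustering therefore splits the line at a threshold. The only such clusterings are $X$ and $X'$, and their costs are equal, so both are optimal.

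Finally, moving the points at $-s$ slightly toward 0 lowers $\mathcal D(X')$ and leaves $\mathcal D(X)$ unchanged. This makes $X'$ the unique optimum, with an arbitrarily small change in $\epsilon$. □
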